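# How far an optimal fluid policy must be shifted to stabilize a queueing network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meyn proposed to schedule a queueing network by shifting an optimal policy for its fluid model by the optimal mean queue lengths, and asked whether the result is stable. We show that it need not be. We construct Markovian networks, with unit holding costs and one random routing decision, whose optimal mean population $\eta_*$ is arbitrarily large. In these networks every non-idling stationary policy that follows an optimal fluid policy up to a displacement of $\eta_*^2/4000$ is transient.

Conversely, in every Markovian network with unit holding costs and load $\rho<1$, an explicit larger shift is stabilizing when servers may share their effort, and the resulting cost has an explicit bound. For re-entrant lines with a given number $K\ge5$ of buffers, the shift required with effort sharing is of exact order $1/(1-\rho)$, in the worst case over lines and optimal fluid policies.

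## 1. Introduction

An optimal policy for a fluid model keeps many buffers empty while fluid continues to pass through them. A network of discrete customers cannot do this, so the policy has to be modified before it is used. In Section 7 of [**Mey97**], Meyn suggests moving the origin of the fluid policy to a point $\bar x$, and recommends the vector of optimal mean queue lengths. The rule works well in his experiments on a three-buffer line. His second and third closing questions ask whether the cost of such a policy can be bounded, and whether it is stable.

Some modification is certainly needed. Maglaras [**Mag00**] observed that the priority rule suggested by the optimal fluid control for the network of [**RS92**] can be unstable. Stable policies have since been obtained from fluid solutions by discrete review with safety stocks [**Mag00, Mey01**], by tracking a trajectory [**Bäu00**], and by perturbing a value function [**Mey09**]. Under further assumptions, [**Mey03**] constructs a policy whose regret in heavy traffic is logarithmic. These results concern particular constructions. We know of no earlier lower bound on how far *every* stable non-idling policy must depart from the optimal fluid policy.

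To give one, we define in Section 2 a *translation of radius $b$*. Roughly, this is a non-idling policy that obeys the fluid policy whenever the latter gives the same instruction throughout an $\ell_1$ ball of radius $b$. It is otherwise arbitrary. A non-idling shift by $\bar x$ has radius $|\bar x|$, however ties are resolved. For Markovian networks with $K$ buffers, unit holding costs and load $\rho<1$, we prove the following.

- **i:** There are networks with probabilistic routing, and with arbitrarily large optimal cost $\eta_*$, in which every translation of radius $\eta_*^2/4000$ of every optimal fluid policy is transient. The recommended shift has radius only $\eta_*$ (Corollary 5.1).
- **ii:** Suppose that servers may share their effort. In any network, a shift of at least $4Kb_0$ in each coordinate gives average cost at most $|\bar x|+2(K+1)b_0$. Here $b_0$ is the largest optimal fluid cost from a unit initial condition, in the time scale of [**Mey97**] (Theorem 3.3).
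- **iii:** For a re-entrant line with effort sharing, a shift exceeding $K^2/(1-\rho)$ in each coordinate is stabilizing, whatever the service rates. For each $K\ge5$ and $\rho$ near one, there are a line and an optimal fluid policy for which a shift of order $1/(1-\rho)$ is necessary (Theorem 3.3 and Corollary 5.2).

The example behind (i) is an extension of the line of Lu and Kumar [**LK91**]. Its bottleneck can be supplied directly, or through a long tandem of stations that are exactly as fast as the bottleneck. Only half of the customers use the tandem, so a good policy keeps few customers there. When a certain buffer is congested, however, the fluid policy insists on supplying the bottleneck through the tandem alone, and just in time. This costs nothing in the fluid model. In the network it makes the tandem critically loaded, and a far larger stock is needed to keep the bottleneck busy. Whenever the bottleneck is starved it releases new work into the congested buffer, which sustains the congestion.

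Section 2 describes the model, and Section 3 proves the positive results. The example and its optimal fluid policies are given in Section 4, and transience is established in Section 5.

## 2. The Network Model and Translations of a Fluid Policy

There are $K$ buffers, and buffer $i$ is served at the single-server station $s(i)$. Customers arrive to buffer $i$ from outside in a Poisson stream of rate $\alpha_i$, and service times there are exponential with rate $\mu_i$. After service a customer moves to buffer $j$ with probability $P_{ij}$, and otherwise leaves. We assume that $P^n\to0$ and that the largest station load $\rho$ is less than one. A *re-entrant line* has the single route $1,2,\dots,K$, with arrival rate $\lambda$. We write $|x|=\sum_i|x_i|$, and $e^i$ for the $i$th basis vector.

An *allocation* is a vector $u\ge0$ whose entries sum to at most one at each station. A *policy* assigns to each $x\in\mathbb Z_+^K$ an allocation $w(x)$, with $w_i(x)=0$ if $x_i=0$. It is *non-idling* if the entries sum to one at every nonempty station. The state process $\Phi$ is the continuous-time Markov chain in which buffer $i$ completes services at rate $\mu_iw_i(x)$. Its generator is denoted $\mathcal A$, and its average cost is
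$$\limsup_{t\to\infty}\frac1t\int_0^t\mathsf E_x|\Phi(r)|\,dr .$$
The optimal average cost is $\eta_*$. Uniformization at rate $\Gamma=\sum_i(\alpha_i+\mu_i)$ gives the discrete-time model of [**Mey97**], with $w_i(x)$ the probability that buffer $i$ is selected.

The fluid velocity under an allocation $u$ is
$$v(u)=\alpha-\sum_i\mu_iu_i\Big(e^i-\sum_jP_{ij}e^j\Big).$$
A fluid trajectory from $y\in\mathbb R^K_+$ is a path $\phi(t)=y+\int_0^tv(u(r))\,dr$ that remains in $\mathbb R_+^K$. Let $J(y)$ be the minimum of $\int_0^\infty|\phi(t)|\,dt$ over these paths. It is attained, by compactness and Fatou's lemma, and it is homogeneous of degree two. Put
$$b_0=\Gamma\sup_{|y|=1}J(y).$$
This is the counterpart, for optimal control, of the constant in Theorem 3.3 of [**Mey97**]. Suppose that $m$ bounds the mean remaining work of any customer at any station. Then $y$ can be drained along a straight line in time $m|y|/(1-\rho)$, so $b_0\le\Gamma m/(2(1-\rho))$.

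An *optimal fluid policy* is a map $u^*$ such that, for each $y$, the allocation $u^*(y)$ is a limit point as $t\downarrow0$ of $t^{-1}\int_0^tu(r)\,dr$ along some optimal trajectory from $y$. For a piecewise constant control this is simply its initial value. Since trajectories are nonnegative,
$$v_j(u^*(y))\ge0\qquad\text{whenever }y_j=0. \tag{2.1}$$

**Definition.** A *translation of $u^*$ of radius $b$* is a non-idling policy $w$ with the following property, for each state $x$ and buffer $i$. Suppose that for every $y\in\mathbb R_+^K$ with $|y-x|\le b$, the allocation $u^*(y)$ gives the whole effort of station $s(i)$ to buffers other than $i$ that are nonempty in $x$. Then $w_i(x)=0$.

Given $\bar x\in\mathbb R_+^K$, put $y=(x-\bar x)^+$. There are two natural ways to use $u^*(y)$ in the state $x$.

- **i:** Each station serves one of its nonempty buffers with $u_i^*(y)>0$, if it has one. The policy (7.1) of [**Mey97**] is of this type.
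- **ii:** Each station shares its effort, so that
$$w_i(x)\ge u_i^*\big((x-\bar x)^+\big)\qquad\text{whenever }x_i>0. \tag{2.2}$$

In both cases any remaining effort may be used freely. Since $|y-x|\le|\bar x|$, a non-idling policy of either type is a translation of radius $|\bar x|$.

## 3. Stability Under a Large Shift

The function $J$ need not be smooth, and we do not use it as a Lyapunov function. We use instead the fact that an optimal fluid policy reduces the total population at a definite rate. The convexity on which this rests is a known property of optimal fluid trajectories (see [**Mey08**]).

LEMMA 3.1. *For any optimal fluid policy and any $y\ne0$,*
$$\sum_jv_j(u^*(y))\le-\frac{|y|^2}{2J(y)}.$$

PROOF. Let $\phi$ be the optimal trajectory that defines $u^*(y)$. Replacing the control on an interval by its average replaces that part of $\phi$ by a chord, which is again feasible. If $|\phi(t)|$ were not convex, it would lie strictly above one of its chords on some open interval, and the replacement would lower the cost. So $|\phi(t)|$ is convex.

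Since it is also integrable, its right derivative at zero is a negative number $-a$, and this number equals $\sum_jv_j(u^*(y))$. Convexity gives $|\phi(t)|\ge(|y|-at)^+$. Integrating, $J(y)\ge|y|^2/(2a)$. □

We now smooth the function $|x|$ near the boundary, in the spirit of the perturbations in [**Mey09**]. The construction is the usual quadratic regularization of a maximum [**Nes05**]. The constraint $Pg\le g$ is included so that extra service can never increase the drift. For $\beta>0$ let
$$V(x)=\max_{g\in\mathsf G}\Big\{g'x-\frac\beta2\sum_ig_i^2\Big\},\qquad \mathsf G=\{g:Pg\le g\le\mathbf 1\}.$$
Since $P^n\to0$, we have $\mathsf G\subset[0,1]^K$. Also $\mathbf 1\in\mathsf G$. Hence $V$ changes by at most one in any transition, and
$$|x|-K\beta/2\le V(x)\le|x|. \tag{3.1}$$
If $g$ is the maximizer at $x$, strong concavity gives
$$V(x+\Delta)\le V(x)+g'\Delta+\frac1{2\beta}\sum_i\Delta_i^2. \tag{3.2}$$

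LEMMA 3.2. *The maximizer $g$ at a state $x$ satisfies:*

**i:** *if $x_i=0$, then $g_i=(Pg)_i$;*

**ii:** *if $g_i<1$, then $x_i\le K\beta$.*

PROOF. Suppose that $x_i=0$ and $g_i>(Pg)_i$. A small decrease in $g_i$ preserves all the constraints and increases the objective. This proves (i).

For $t>0$, the coordinatewise minimum of $g+t\mathbf1$ and $\mathbf1$ belongs to $\mathsf G$. Differentiating the objective at $t=0$ gives $\sum_{j:g_j<1}(x_j-\beta g_j)\le0$, which implies (ii). □

THEOREM 3.3. *Let $u^*$ be any optimal fluid policy, and let $w$ satisfy (2.2).*

**i:** *If $\bar x_i\ge4Kb_0$ for all $i$, then from every initial state the average cost is at most $|\bar x|+2(K+1)b_0$.*

**ii:** *For a re-entrant line, the average cost is finite if $\bar x_i>K^2/(1-\rho)$ for all $i$.*

*In either case, if $w$ is non-idling then the empty state is positive recurrent.*

PROOF. Rescale time so that $\Gamma=1$, and let $\beta\le\min_i\bar x_i/K$. Consider a state for which $y=(x-\bar x)^+\ne0$. Write $u=u^*(y)$, and let $g$ be the maximizer at $x$. By Lemma 3.2 (ii),
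$$g_j<1\ \Longrightarrow\ y_j=0. \tag{3.3}$$

To prove (i), take $\beta=4b_0$. The numbers $g_i-(Pg)_i$ are nonnegative, and they vanish when $x_i=0$. So (2.2) gives
$$g'v(w(x))=g'\alpha-\sum_i\mu_iw_i(x)\big(g_i-(Pg)_i\big)\le g'v(u).$$
By (2.1) and (3.3), $g'v(u)\le\sum_jv_j(u)$. By Lemma 3.1 this is at most $-1/(2b_0)$. Every transition has $\sum_i\Delta_i^2\le2$, so (3.2) yields
$$\mathcal AV(x)\le-\frac1{2b_0}+\frac1\beta=-\frac1\beta .$$

Let $h=(V-|\bar x|)^+$. If $h(x)>0$ then $y\neq0$, by (3.1). The jumps of $V$ are at most one, so in every state
$$\mathcal Ah^2\le1-2h/\beta. \tag{3.4}$$
By Dynkin's formula, the long-run average of $\mathsf E\,h(\Phi)$ is at most $\beta/2$. Since $|x|\le|\bar x|+h(x)+K\beta/2$, this proves (i).

To prove (ii), take $\beta=\min_i\bar x_i/K>K/(1-\rho)$. For a line, $\mathsf G$ is given by $1\ge g_1\ge\dots\ge g_K\ge g_{K+1}:=0$. As $y\ne0$, (3.3) shows that $g_1=1$. Thus the numbers $d_i=g_i-g_{i+1}$ sum to one.

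Suppose that $d_i>0$. Then $x_i>0$, and $y_j=0$ for all $j>i$. By (2.1) and (2.2),
$$\mu_iw_i(x)\ge\mu_iu_i\ge\mu_Ku_K.$$
The state $y$ can be drained along a straight line in time $|y|/(\lambda/\rho-\lambda)$, because no flow then exceeds $\lambda/\rho$. Lemma 3.1 therefore gives $\mu_Ku_K\ge\lambda/\rho$.

A service completion cannot increase $V$, since it increases none of the linear functions in the maximum. By (3.2), a completion at buffer $i$ then lowers $V$ by at least $(d_i-1/\beta)^+$. Hence
$$\mathcal AV(x)\le\lambda-\frac\lambda\rho\Big(1-\frac K\beta\Big)<0 .$$
This gives (3.4) with another positive constant in place of $1/\beta$, and proves (ii).

Under a non-idling policy the empty state is accessible from every state. Positive recurrence then follows from (3.4) and Foster's criterion. □

With $\bar x_i=4Kb_0$ the cost is at most $8K^2b_0$. For fixed routing and service rates, this is $O(1/(1-\rho))$ as the load tends to one.

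## 4. A Network and its Optimal Fluid Policies

Fix an integer $\ell\ge1$ and a number $0<\delta\le10^{-4}$. There are two main stations, $A$ and $B$. There is also a tandem of $\ell$ further stations, each with one buffer and mean service time one, whose output goes to buffer 5. All exogenous arrivals join buffer 1.

| Buffer | Station | Mean service time | Next destination |
|---|---|---|---|
| 1 | $A$ | $\delta$ | buffer 2 |
| 2 | $B$ | $1/10$ | buffer 3, buffer 4 or exit, with probabilities $p_3,p_4,q$ |
| 3 | $B$ | $1/10$ | the tandem |
| 4 | $B$ | $1/5$ | buffer 5 |
| 5 | $A$ | $1$ | exit |

We treat two versions together.

- The *branching network* has $p_3=1/2$, $q=\delta/2$ and $p_4=1/2-q$.
- The *line* has $p_3=1$ and $p_4=q=0$, and buffer 4 is omitted. It is a re-entrant line with $\ell+4$ buffers.

The arrival rate is $\lambda=(1-\delta)/(1+\delta-q)$. Station $A$ has load $1-\delta$, station $B$ has load at most $0.3$, and each tandem station has load $p_3\lambda$. Thus $\rho=1-\delta$. We write $z(x)$ for the total content of the tandem and buffer 5.

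LEMMA 4.1. *For the branching network, $\ell/3\le\eta_*\le\ell+1/\delta$.*

PROOF. Under processor sharing at every station, the mean population in steady state is $\sum_\sigma\rho_\sigma/(1-\rho_\sigma)$, where $\rho_\sigma$ is the load of station $\sigma$ [**BCMP75, Kel79**]. Station $A$ contributes $1/\delta-1$, and each other station contributes at most one.

Under a policy with finite cost, each tandem station is busy for a fraction $\lambda/2\ge1/3$ of the time. This gives the lower bound. □

Define a fluid policy $u^\circ$ as follows. Suppose first that there is fluid outside buffer 1.

- Station $A$ serves buffer 5 only.
- If $y_2>0$ and $z(y)>0$, station $B$ serves buffer 2 only.
- If $y_2>0$ and $z(y)=0$, then $u_2=9/10$ and $u_3=1/10$.
- If $y_2=0$, station $B$ serves the first nonempty buffer among 3 and 4, if there is one.
- A tandem station works at rate one if it is nonempty. Otherwise it passes on its inflow, up to rate one.

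If there is no fluid outside buffer 1, then fluid is released from buffer 1 at rate $1/(1+\delta-q)$ when $y_1>0$, and at rate $\lambda$ when $y_1=0$. All other buffers pass on their inflow.

These allocations are feasible. In particular, in the third case buffer 3 receives fluid at rate $9p_3>1$ and supplies the tandem at rate one.

THEOREM 4.2. *In both versions of the network, $u^\circ$ minimizes $|\phi(t)|$ for every $t$ and every initial condition, and so is optimal. It satisfies*
$$\begin{aligned} z(y)>0\ &\Longrightarrow\ u_5=1,\\ y_2>0\ &\Longrightarrow\ u_2+u_3=1,\\ y_2>0,\ z(y)>0\ &\Longrightarrow\ u_2=1. \end{aligned}\tag{4.1}$$
*In the branching network, every optimal fluid policy satisfies (4.1).*

PROOF. Consider any trajectory from $y$. Let $F_i$ be the amount served at buffer $i$ by time $t$, and put $z=z(y)$. The amount that has left is $D=F_5+qF_2$, and $|\phi(t)|=|y|+\lambda t-D$. Capacity and nonnegativity give
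$$\delta F_1+F_5\le t,\qquad F_2+F_3+2F_4\le10t,$$
$$F_5\le z+F_3+F_4,\qquad F_2\le y_2+F_1 .$$
These imply the first three of the following bounds, and the fourth is conservation of fluid:
$$\begin{aligned}
\text{(a)}\quad D&\le t+10qt,\\
\text{(b)}\quad D&\le(1-q)t+q(10t+z)-qF_4,\\
\text{(c)}\quad D&\le t+qy_2-(\delta-q)F_1,\\
\text{(d)}\quad D&\le|y|-y_1+F_1 .
\end{aligned}$$

Under $u^\circ$ the trajectory passes through four phases, some of which may be absent.

1. While $\phi_2$ and $z(\phi)$ are both positive, it attains (a).
2. For the rest of the time that $\phi_2>0$, it attains (b) with $F_4=0$.
3. It then attains (c) with $F_1=0$, until no fluid remains outside buffer 1.
4. After this it attains both (c) and (d), until the network is empty.

In the last phase, a competitor with a larger $F_1$ does no better by (c), and one with a smaller $F_1$ does no better by (d). Once empty, the network stays empty. This proves the first assertion. That $u^\circ$ satisfies (4.1) is immediate from its definition.

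It follows that every optimal trajectory has the same value of $D$ at all times. Let $0<q<\delta$ and take $t$ small.

- If $y_2>0$ and $z>0$, equality in (a) forces $F_5=t$ and $F_2=10t$.
- If $y_2>0$ and $z=0$, the value $(1-q)t+10qt$ in (b) is reached only if $F_4=0$ and $F_2+F_3=10t$.
- If $y_2=0$ and $z>0$, then $D=t$. By (c), $F_1=0$, so $F_2=0$ and $F_5=t$.

Together these give (4.1). □

## 5. Transience of Every Nearby Translation

Throughout this section $u^*$ satisfies (4.1), and $w$ is a translation of $u^*$ of radius $b\le\ell/(1000\delta)$. The definition of a translation gives three rules:
$$\begin{aligned} z(x)>b,\ x_5>0\ &\Longrightarrow\ w_5(x)=1,\\ x_2>b,\ x_3>0\ &\Longrightarrow\ w_4(x)=0,\\ x_2>b,\ z(x)>b\ &\Longrightarrow\ w_2(x)=1. \end{aligned}\tag{5.1}$$
Only these rules and the non-idling property will be used. So the argument also covers the version of the shift in which the test $z(y)>0$ is replaced by $z(x)>z(\bar x)$, with $|\bar x|\le b$.

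Put
$$N=\lfloor b\rfloor+1,\qquad\varepsilon=\frac{\ell}{N+\ell}\ge800\,\delta .$$
The inequality holds because $N+\ell\le\ell/(1000\delta)+2\ell$ and $\delta\le10^{-4}$. Capacity will be lost in the set
$$S=\{x:x_2>b,\ x_3>0,\ z(x)\le N\}.$$
By (5.1), buffer 4 is not served in $S$, and no transition from $S$ takes $z$ above $N$. The process can leave $S$ only through $\Phi_2\le b$ or $\Phi_3=0$.

Let $F_i(s,t)$ count the completions at buffer $i$ during $(s,t]$, and let $T_i(s,t)=\int_s^tw_i(\Phi(r))\,dr$. The letter $M$ denotes a fixed linear combination of compensated transition counts, which may change from line to line. We write $M(s,t)=M(t)-M(s)$. These martingales have bounded jumps and bounded jump rates. Hence, uniformly in the initial state,
$$\mathsf E\sup_{r\le t}M(r)^4\le C(1+t^2). \tag{5.2}$$
Summing over dyadic intervals shows that $\sup_{r\ge t}|M(r)|/r\to0$ in probability, again uniformly.

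Regard the tandem and buffer 5 as servers $1,\dots,\ell+1$ in series. Each has a Poisson clock of rate one, and can complete a service only when its clock rings. Use the same clocks to drive a closed cycle of $\ell+1$ non-idling servers containing $N$ customers. Let $G(s,t)$ count the completions at its last server. The stationary law of the cycle is uniform on its configurations [**Kel79**], so each server is empty with probability $\ell/(N+\ell)$. Thus
$$G(0,t)/t\to1-\varepsilon\qquad a.s. \tag{5.3}$$

LEMMA 5.1. *If $\Phi$ remains in $S$ on $[s,t)$, then*
$$F_5(s,t)\le G(s,t)+N, \tag{5.4}$$
$$\Phi_3(t)-\Phi_3(s)\ge5(t-s)-\tfrac32G(s,t)-3N+M(s,t). \tag{5.5}$$
*If in addition $\Phi_1>0$ on $[s,t)$, then*
$$\Phi_2(t)-\Phi_2(s)\ge\frac{t-s-G(s,t)-N}{\delta}-10(t-s)+M(s,t). \tag{5.6}$$

PROOF. For $r\in[s,t]$ and $1\le j\le\ell+1$, let $C_j(r)$ be $F_5(s,r)$ plus the number of customers at servers $j+1,\dots,\ell+1$. Set $C_0=C_{\ell+1}+N$.

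Buffer 4 is not served, so for $j\ge1$ the count $C_j$ changes only when clock $j$ rings. Since $z\le N$, its new value is at most $\min(C_j+1,C_{j-1})$. The corresponding counts $\widehat C_j$ for the closed cycle obey this recursion with equality. The inequalities $C_j\le\widehat C_j+N$ hold at time $s$ and are preserved at every ring. Taking $j=\ell+1$ gives (5.4).

We now omit the arguments $(s,t)$. We have $F_3\le F_5+N\le G+2N$, and $T_2=t-s-T_3$, and $10T_3=F_3+M$. The increment of $\Phi_3$ is
$$10p_3T_2-F_3+M\ge5T_2-F_3+M,$$
which gives (5.5).

If $\Phi_1>0$, then $T_1=t-s-T_5$, and $T_5=F_5+M$. The increment of $\Phi_2$ is $T_1/\delta-10T_2+M$. Together with (5.4), this gives (5.6). □

The next two lemmas show that a large backlog in buffer 1 can be released only while the process is in $S$.

LEMMA 5.2. *There are numbers $\gamma(L)\to0$, as $L\to\infty$, such that for all $x$ and $t$,*
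$$\mathsf E_x\int_0^tw_1(\Phi(r))\,\mathbb 1\{z(\Phi(r))>L\}\,dr\le\gamma(L)(t+L).$$

PROOF. Put $a=L/(3(\ell+1))$. We may assume that $a>b$. Start from a state with $z>L$, so that one of the $\ell+1$ servers holds more than $3a$ customers. With probability tending to one, it holds more than $a$ throughout $[0,a]$. On this event $z>b$, so each of the $\ell+1$ servers works whenever it is nonempty.

The chosen server has output $r+o(a)$ by time $r$, uniformly for $r\le a$, in probability. Suppose that some server has input at least $r-o(a)$. Whenever it is empty, its output is at least its input. Applying this at its last empty time in $[0,a]$ shows that its total idle time is $o(a)$. Its output is therefore also $r+o(a)$.

By induction along the series, $T_5(0,a)=a-o(a)$. Hence $\mathsf E\,T_1(0,a)=o(a)$, uniformly over states with $z>L$.

Now cover the times in $[0,t]$ at which $z>L$ by disjoint intervals of length $a$, each starting at the first such time not yet covered. There are at most $t/a+1$ intervals, and the strong Markov property completes the proof. □

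Let $\kappa$ be the first time that buffer 1 is empty, and define
$$\sigma=\inf\{s\ge0:\Phi(t)\in S\text{ for all }t\in[s,\kappa)\}\le\kappa .$$
Note that $\sigma$ is not a stopping time.

LEMMA 5.3. *For each $L$, the time spent in $\{z\le L\}$ before $\sigma$ is bounded in probability, uniformly in the initial state.*

PROOF. Take $s=0$ in (5.5) and (5.6). By (5.2) and (5.3), the right-hand sides grow linearly, with slopes at least $7/2$ and $\varepsilon/\delta-10>0$ respectively. The convergence is uniform over the initial states of the network and of the closed cycle.

We can therefore choose an integer $H>b$ for which the following hold, uniformly over states in $S$ with $x_2,x_3\ge H$.

- The probability of leaving $S$ before $\kappa$ is at most $1/2$.
- The probability that the first exit from $S$ occurs after time $t$ and before $\kappa$ tends to zero as $t\to\infty$.

Starting from a state with $z\le L$, consider the following sequence of transitions, stopped if $\kappa$ occurs.

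**(1)** While $z>N$, the next transition is a completion in the tandem or at buffer 5. By (5.1), these have total rate at least one. At most $L(\ell+1)$ are needed.

**(2)** Until $x_2\ge2H+N$, the next transition is a completion at $A$. These have total rate at least one. At most $N$ of them occur at buffer 5, and all the others increase $x_2$.

**(3)** Until $x_3\ge H$, the next transition is a completion at $B$, and a customer leaving buffer 2 goes to buffer 3. These have total rate at least five. By (5.1), at most $N$ of them occur at buffers 3 and 4, and $z$ remains at most $N$. So at most $H+N$ occur at buffer 2.

The sequence has bounded length, and it ends in $S$ with $x_2,x_3\ge H$. Each required transition has conditional probability at least $1/\Gamma$.

Begin a *trial* whenever $z\le L$ and no trial is in progress, up to time $\kappa$. A trial fails if a transition departs from the sequence above. It also fails if the sequence is completed and the process then leaves $S$ before $\kappa$.

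Given the past, each trial fails with probability bounded away from one. The number of failures is therefore dominated by a geometric variable. The duration of the prescribed part of a trial is uniformly bounded in probability, since transitions occur at rate at least $\lambda$. By the second property of $H$, so is the time consumed by each failure.

In the first trial that does not fail, $\sigma$ occurs no later than the end of the prescribed part. Between trials we have $z>L$. The lemma follows. □

The workload of station $A$ is
$$W(x)=\delta x_1+(1-q)(x_1+x_2)+x_3+x_4+z(x),$$
and $(1-\delta)|x|\le W(x)\le(1+\delta)|x|$. If $I(t)$ is the idle time of $A$ up to $t$, then
$$W(\Phi(t))=W(\Phi(0))-\delta t+I(t)+M(t). \tag{5.7}$$

LEMMA 5.4. *As $n=|x|\to\infty$,*
$$\mathsf P_x\{W(\Phi(4n))\ge W(x)+2\delta n\}\to1 .$$

PROOF. All statements below hold with probability tending to one. Terms $o(n)$ are in probability, and uniform over $[0,4n]$. In particular $M(s,t)=o(n)$, and $G(s,t)=(1-\varepsilon)(t-s)+o(n)$, and $|\Phi(t)|\le n+t+o(n)$.

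*Step 1: buffer 1 reaches $n/10$ by time $5n/4$.* Suppose that it does not. Then during this period
$$F_1(s,t)\le t-s+n/10+o(n).$$
Let $Y$ be the mean work remaining at $B$ for the customers in buffers 2, 3 and 4. Each of them contributes between $0.1$ and $0.3$.

Station $B$ cannot be busy throughout $[0,n]$, since its initial and incoming work total at most $0.63n+o(n)$. If $s$ is the last time before $n$ at which it is empty, then
$$Y(n)\le0.3(n-s+n/10)-(n-s)+o(n)\le0.03n+o(n).$$
So $B$ holds at most $0.3n+o(n)$ customers at time $n$.

By (5.7), $|\Phi(n)|\ge0.9n$. Hence $z(\Phi(n))\ge n/2-o(n)$, and $z\ge n/5$ throughout $[n,5n/4]$. By Lemma 5.2, buffer 1 receives $o(n)$ service in this interval. It receives $\lambda n/4+o(n)$ arrivals, which is a contradiction.

*Step 2: the process enters $S$ with a large backlog in buffer 1.* Let $s_1\le5n/4$ be the first time that $\Phi_1\ge n/10$. Define $\kappa$ and $\sigma$ for the process restarted at $s_1$, measuring both on the original clock. Apply Lemmas 5.2 and 5.3, letting first $n$ and then $L$ tend to infinity. This gives
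$$T_1(s_1,\sigma\wedge4n)=o(n).$$
Thus $\Phi_1\ge n/10-o(n)$ on $[s_1,\sigma\wedge4n]$, and station $A$ spends all but $o(n)$ of this interval serving buffer 5.

At most $9n/4+o(n)$ customers lie beyond buffer 1 at time $s_1$, and only $o(n)$ more are released. It follows that $\sigma\le7n/2+o(n)$ and $\sigma<\kappa$. The backlog $k=\Phi_1(\sigma)$ satisfies
$$n/10-o(n)\le k\le9n/2+o(n).$$

*Step 3: the process stays in $S$ until $\sigma+k/11$.* This time is less than $4n$. Suppose that the first exit after $\sigma$ occurs at a time $t\le\sigma+k/11$. By the definition of $\sigma$ we have $t\ge\kappa$, and so $F_1(\sigma,t)\ge k$. Consequently
$$\Phi_2(t)\ge k-10k/11-o(n)>b .$$
Releasing $k$ customers takes time $t-\sigma\ge\delta k-o(n)$. By (5.5),
$$\Phi_3(t)\ge\tfrac72(t-\sigma)-o(n)>0.$$
Neither way of leaving $S$ is possible.

*Step 4: station $A$ idles.* Consider the interval $[\sigma,\sigma+k/11]$. By (5.4), buffer 5 uses at most $(1-\varepsilon)k/11+o(n)$ of the time of station $A$. Buffer 1 has at most $k+k/11+o(n)$ customers to serve, and so uses at most $12\delta k/11+o(n)$. Therefore
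$$I(4n)\ge(\varepsilon-12\delta)\frac k{11}-o(n)\ge\frac{788}{110}\,\delta n-o(n).$$
Since $788/110>7$, substitution in (5.7) proves the lemma. □

THEOREM 5.5. *In the branching network, let $u^*$ be any optimal fluid policy. In the line, let $u^*=u^\circ$. Then every translation of $u^*$ of radius at most*
$$\frac{\ell}{1000\,(1-\rho)}$$
*is transient: from each initial state, $|\Phi(t)|\to\infty$ almost surely.*

PROOF. By Theorem 4.2, the preceding lemmas apply. From a state $x\neq0$ with $|x|=n$, run the process until time $4n$, or until $W\le W(x)/2$ if this happens sooner. Call this time $\zeta$. By (5.2) and (5.7), the workload halves by time $4n$ with probability $O(n^{-2})$.

Put $f=1/(1+W)$. By Lemma 5.4, there is $n_0$ such that
$$\mathsf E_xf(\Phi(\zeta))\le\frac1{1+W(x)+2\delta n}+o(n^{-1})\le f(x),\qquad|x|>n_0 .$$
Iterate this sampling. The values of $f$ form a supermartingale until a sample falls in $\{|x|\le n_0\}$. The empty state can be reached only at a sampling time. Hence the probability of ever reaching it from $x$ is at most $(1+2n_0)f(x)$, which is less than one for large $|x|$.

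Every state $ne^1$ is accessible from the empty state, so the empty state is transient. The empty state is in turn accessible from every state, because $w$ is non-idling. Thus all states are transient, and each finite set is eventually left forever. □

COROLLARY 5.1. *Consider the branching network, with any optimal fluid policy.*

**i:** *If $\ell\ge2000$, every translation of radius $\eta_*$ is transient. This includes each non-idling shift, of either type in Section 2, by the optimal mean queue lengths.*

**ii:** *If $\ell=1/\delta$, then $\ell/3\le\eta_*\le2\ell$, and every translation of radius $\eta_*^2/4000$ is transient.*

PROOF. We use Lemma 4.1. In case (i), $\eta_*\le\ell+1/\delta\le\ell/(1000\delta)$, and the vector of optimal means has norm $\eta_*$. In case (ii), $\eta_*^2/4000\le\ell^2/1000=\ell/(1000\delta)$. Theorem 5.5 applies in both cases. □

So the recommended shift cannot be repaired by multiplying it by a universal constant. In case (ii) the bound of Section 2 gives $b_0\le2/\delta^2$, so a radius of $b_0/2000$ is also insufficient. The order of the shift in Theorem 3.3 (i) can therefore be improved in general by at most a power of $K$.

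COROLLARY 5.2. *Let $K\ge5$ and $1-10^{-4}\le\rho<1$. Call a number $a$ sufficient if, for every re-entrant line with $K$ buffers and load $\rho$, and every optimal fluid policy, each non-idling policy satisfying (2.2) with $\bar x=a\mathbf 1$ is positive recurrent. Then every $a>K^2/(1-\rho)$ is sufficient, and no $a\le1/(5000(1-\rho))$ is sufficient.*

PROOF. The first statement is Theorem 3.3 (ii). For the second, take the line with $\ell=K-4$ and $\delta=1-\rho$. Since $K\le5\ell$, we have $|\bar x|=Ka\le\ell/(1000\delta)$, and Theorem 5.5 applies. □

## 6. Conclusions

With effort sharing, a sufficiently large shift always stabilizes an optimal fluid policy. The optimal mean queue lengths do not determine a safe scale for that shift, because a congested network may be directed to use flows quite different from its average flows. We have made no attempt to optimize the numerical constants. Three questions remain.

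1. *Can the shift by the optimal means fail for every optimal fluid policy in a re-entrant line with unit costs?* Corollary 5.1 uses random routing, and our lower bound for lines concerns one optimal fluid policy.
2. *What is the correct dependence on $K$ in Corollary 5.2?*
3. *Is there always a stabilizing shift without effort sharing?* The transience results cover deterministic switching rules, but Theorem 3.3 requires (2.2).
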